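# Good Advice at a Polylogarithmic Price: Running Any Learning Algorithm for Agents Who Commit in Advance

Claude

*Autonomous unpublished manuscript*

# Abstract

A subscription service that learns from its customers must give each of them a reason to subscribe. I study how much this slows learning in the setting of Green [2014], where Bayesian agents who do not see the history decide whether to accept a recommendation before hearing it. I assume that the service begins with a small advantage over choosing alone, called the seed. I show how to run an arbitrary learning algorithm, under any joint prior and any form of feedback, so that every agent takes part. The benchmark is the algorithm's worst expected regret on a subsequence of the agents, which for identical agents is its ordinary Bayesian regret.

If the service knows the prior, agents have no private information, and the seed is at least a fraction $\alpha$ of what perfect advice is worth to each agent, then regret grows by a factor of at most $\ln(1/\alpha)/(1-\alpha)$. This factor is exactly optimal in the worst case. If agents have private information, values lie in $[0,1]$, and the seed is at least $\varepsilon$, then a fixed menu of lotteries loses a factor of $O(\log^2(1/\varepsilon))$ without any knowledge of the prior. This is optimal up to a constant, even for a service that knows the prior. Without commitment, or for a prior-free policy that offers no choice, the factor can be $\Omega(1/\varepsilon)$.

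# Chapter 1

## 1.1 Introduction

A customer of a meal-kit service or a book club pays for a box before seeing what is inside. The service fills the box using a learning algorithm, which sometimes sends an item in order to learn about it. The customer will tolerate some of this, since she also benefits from what was learned on others. She will not subscribe if she expects to do better by shopping for herself.

Green [2014] modeled this situation by requiring that each agent weakly prefer the unseen recommendation to her own best choice. He showed that a small initial surplus can be reinvested until every option has been explored, however bad some of them are. His results concern identical agents, independent options, and values that are revealed by a single trial. He ends by identifying a more important task than refining these results: finding a protocol that brings them into a realistic machine learning recommender, where trying one option can teach the center about many others.

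I give such a protocol, and determine its worst-case cost. The center may start from any algorithm it likes. Options may be correlated, feedback may be noisy, and agents may differ. The center needs only a *seed*, meaning a way to serve each agent slightly better than she could serve herself. The seed may come from a little initial data, as it does for Green, or from a small bonus for subscribing. I ask by what factor the algorithm's regret must grow if every agent is to take part, and I call this factor the *price*.

In Chapter 2 I define the model, including the benchmark against which the price is measured. In Chapter 3 I consider a center that knows the prior and faces agents with no private information. If the seed is at least a fraction $\alpha$ of what perfect advice is worth to each agent, the worst-case price is exactly

$$\psi(\alpha)=\frac{\ln(1/\alpha)}{1-\alpha}.$$

Nothing else about the learning problem matters, not even the number of options. For identical agents the algorithm can be the Bayes-optimal one, so the bound compares the center, problem by problem, with a planner who can compel agents. With two options, $\psi(\alpha)$ is also the exact worst-case price in the standard model of Kremer et al. [2014], where agents do not commit.

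In Chapter 4 I present the main result. Agents may now have arbitrary private information about their stakes and about the options, and the center need not know the prior. It cannot tell what an agent will tolerate, so it lets her choose from a menu of lotteries over whether the algorithm serves her. With values in $[0,1]$ and a seed of at least $\varepsilon$, one menu has price $O(\log^2(1/\varepsilon))$ for every prior and every algorithm. The second logarithm is unavoidable. I give a problem with private stakes on which every mechanism has price $\Omega(\log^2(1/\varepsilon))$, even one designed with knowledge of the prior.

In Chapter 5 I show that the price can become $\Omega(1/\varepsilon)$ if agents do not commit, or if a center that does not know the prior offers them no choice. Chapter 6 describes what remains open.

## 1.2 Related Work

Kremer et al. [2014] introduced the problem of incentivizing exploration through recommendations, and solved it for two options with deterministic values. In their model an agent hears the recommendation and may then ignore it. Mansour et al. [2020] give a black-box reduction for that model, which hides each round of exploration among many rounds of exploitation. Its overhead is a prior-dependent factor that scales inversely with the advantage of exploiting. Sellke and Slivkins [2021] treat independent priors. They show that Thompson sampling is incentive compatible after a warm start, and bound the length of the warm start up to a polynomial under a variance condition.

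With more than two options, the constraint in these papers is stronger than Green's. The weaker constraint allows a guarantee that holds for every algorithm and prior, and whose only parameter is the seed. Section 5.1 shows that the stronger constraint admits no comparable guarantee.

The idea that exploration compounds is not mine. It appears in Kremer et al. [2014], Green [2014], Che and Hörner [2018] and Sellke and Slivkins [2021]. Cohen and Mansour [2019] coordinate exploration through one secret uniform random number, as I do in Chapter 3. My contribution there is an accounting argument that does not need to track how the surplus grows. It therefore applies when agents differ and the algorithm's performance is erratic.

Li and Slivkins [2022] study the same participation constraint as Green, including for agents with private types. Their center knows the prior and minimizes estimation error. Bahar et al. [2020] impose a participation constraint conditional on the center's history. In conservative bandits [Wu et al., 2016], a learner with no prior must stay close to a baseline, and the extra regret is inversely proportional to the permitted slack. Section 5.2 is a small version of their lower bound.

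Several papers weaken what the center knows about the agents. Immorlica et al. [2019] allow private types under a known prior. Ramalingam et al. [2026] dispense with knowledge of the prior, and obtain an approximate equilibrium when agents are unsure of their arrival times. Chakarov et al. [2026] allow agents to have outside information, and show that without commitment this can force linear regret. In Chapter 4 agents know their arrival times and best respond exactly, but they commit.

Finally, I borrow two tools from auction theory. Trying all powers of two when the right price is unknown is standard in prior-free auctions [Goldberg et al., 2006]. The lower bound of Section 4.3 applies the argument of Myerson [1981] to an equal-revenue distribution.

# Chapter 2

## 2.1 Notation and Model

There are $N$ *options* and an infinite sequence of risk-neutral *agents*. A *state* $\omega$ is drawn from a prior known to the agents. It determines the *value* $\mathcal O_{t,j}\in[0,1]$ of option $j$ to agent $t$. I make no independence assumptions about the values. When agent $t$ uses option $j$, the center receives *feedback*, drawn afresh from a distribution that may depend in any way on $\omega$, $t$ and $j$.

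Let $\mathcal O_t^*=\max_j\mathcal O_{t,j}$. The *regret* of agent $t$ from option $j$ is $\mathcal O_t^*-\mathcal O_{t,j}$, which is never negative. I write $Reg_T$ for the expected total regret of the first $T$ agents.

Agent $t$ knows her position, the center's mechanism, and a private *signal* $\xi_t$, which is a function of $\omega$. She does not see the history. The center may hold *initial data*, also a function of $\omega$, and it may randomize.

Each agent either chooses an option alone, or contracts with the center and then uses the option that it assigns her. The center may pay a *bonus* $\beta_t\geq 0$ for contracting. Bonuses are not counted in regret, and in Green's model they are zero. The largest expected regret that agent $t$ will accept from a contract is her *tolerance*:

$$G_t=E(\mathcal O_t^*\mid\xi_t)-\max_jE(\mathcal O_{t,j}\mid\xi_t)+\beta_t .$$

Equivalently, $G_t$ is what she would gain from a contract that gave perfect advice. A contract with conditional expected regret $r_t$ is *incentive compatible* (IC) if

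$$r_t\leq G_t. \qquad\text{(ex-ante IC condition)}$$

The center has a *fallback* option for each agent, which may depend on the initial data but not on the history. Let $\gamma_t$ be the expected regret of the fallback, conditional on $\xi_t$. The *seed* is

$$s_t=G_t-\gamma_t. \qquad\text{(seed)}$$

There are two natural sources of a seed. In Green's model the first agent must use the option with the highest mean, and her report can serve as initial data for everyone after her. The fallback is then the best option given that report, and the seed is positive under his exploration possibility condition. Alternatively, a center with no data can let each agent name her own fallback. She will name her best guess, so that $s_t=\beta_t$.

## 2.2 Algorithms

An *algorithm* $\mathcal A$ is a possibly randomized rule that proposes an option for the next agent. It may use the initial data, the feedback from the agents it has already served, and an observable context describing each agent. It is not told about the agents it does not serve.

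A *selection* is a set $I$ of agents, determined by the signals and by independent coin flips. Define

$$R_T=\sup_I\;E\big(\text{total regret of the agents in } I\cap[T]\text{ when }\mathcal A\text{ serves exactly }I\big). \qquad\text{(benchmark)}$$

Two cases show that this is the usual notion of regret.

- Suppose that agents are identical and have no signals. Then $R_T$ is the Bayesian regret of $\mathcal A$ over $T$ rounds. If $\mathcal A$ is Bayes-optimal for horizon $T$, then $R_T$ is the least regret attainable with no incentive constraint.
- Suppose that $\mathcal A$ has a regret bound that holds for every state and every sequence of at most $T$ contexts. Conditioning on $\omega$ and $I$ shows that $R_T$ obeys the same bound. An example is the $\tilde O(d\sqrt T)$ bound for $d$-dimensional linear bandits of Abbasi-Yadkori et al. [2011].

The *price* of a mechanism is $Reg_T/R_T$. The algorithm never sees the private signals, so for $R_T$ to be small it must be able to learn each agent's best option from her context.

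# Chapter 3

In this chapter agents have no signals and the center knows the prior. Agents may still differ from each other in publicly known ways. The upper bounds need the values only to be integrable.

## 3.1 Example of Reinvesting a Seed

Suppose there are two independent options, identical agents, and no bonus. Feedback reveals the value of the option used. Let $\mathcal O_1$ be $0$ with probability $\eta\in(0,1)$ and $1/2$ otherwise. Let $\mathcal O_2$ be $1$ with probability $p$ and $0$ otherwise, where $0<p<(1-\eta)/2$. An agent on her own picks option 1.

The center's initial data is $\mathcal O_1$, and its fallback is option 2 exactly when $\mathcal O_1=0$. Then

$$s=\eta p,\qquad \gamma=\frac{(1-\eta)p}{2},\qquad G=\frac{(1+\eta)p}{2},\qquad \frac sG=\frac{2\eta}{1+\eta}.$$

Consider the algorithm that uses option 2 when $\mathcal O_1=0$, and otherwise tries option 2 once and keeps the better option. Its regret at every horizon is $R=(1-\eta)(1-p)/2$.

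Now take any policy. Let $F_t$ be the probability, given $\mathcal O_1=1/2$, that one of the first $t$ agents uses option 2. Until option 2 is used, the policy acts independently of $\mathcal O_2$. So the expected regret of agent $t$ satisfies

$$r_t\geq R(F_t-F_{t-1})+\gamma(1-F_t). \qquad\text{(example regret)}$$

The first term comes from exploring, and the second from not yet having explored. Since $G=s+\gamma$, the IC condition implies

$$R(F_t-F_{t-1})\leq s+\gamma F_t. \qquad\text{(example budget)}$$

This is Green's requirement that cost not exceed surplus. A center that spends its whole budget makes $F_t$ grow geometrically, and so finishes in time logarithmic in $1/\eta$.

In general there is no single budget to follow. What the algorithm learned from one agent may be useless to the next, and it may begin an expensive experiment at any time. Even so, I show that no problem has a higher price than this example can be made to have.

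## 3.2 The Threshold Policy

At the start, the center secretly draws $U$ uniformly from $[0,1]$. Each agent $t$ is assigned a deterministic threshold $a_t\in[0,1]$. If $U\leq a_t$, she is served by $\mathcal A$. Otherwise she receives the fallback, and $\mathcal A$ is paused.

Suppose $a_1,\dots,a_{t-1}$ have been set. Let $\rho_t(u)$ be the expected regret of the option that $\mathcal A$ proposes for agent $t$ after serving exactly $\{\tau<t:u\leq a_\tau\}$. This is a nonnegative step function of $u$. With threshold $a$, agent $t$ has expected regret

$$r_t(a)=\int_0^a\rho_t(u)\,du+(1-a)\gamma_t.$$

The *threshold policy* lets $a_t$ be the largest $a\in[0,1]$ with $r_t(a)\leq G_t$. If $s_t\geq0$ this exists, because $r_t$ is continuous and $r_t(0)=\gamma_t$. The policy is IC by construction, and it needs neither the horizon nor a bound on $R_T$.

Intuitively, each value of $U$ defines a separate run of the algorithm, and each run can incur regret at most $R_T$. If an agent's threshold is low, then the few runs that serve her must be making large mistakes, since otherwise the threshold could be raised. Her regret can therefore be charged to those runs. Set $\psi(1)=1$.

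**Theorem 3.2.1.** *Suppose that agents have no signals, and that $s_t\geq\alpha G_t$ for all $t$, where $0<\alpha\leq1$. Then for every algorithm and every $T$, the threshold policy is IC and satisfies*

$$Reg_T\leq\psi(\alpha)R_T.$$

*Proof.* Let $z(u)=\alpha+(1-\alpha)u$. I claim that for every $t$,

$$\int_0^{a_t}\rho_t(u)\,du\geq z(a_t)\,r_t(a_t).$$

If $a_t=1$, the two sides are equal. If $a_t<1$, then $r_t(a_t)=G_t$ by continuity and maximality. Since $\gamma_t\leq(1-\alpha)G_t$, the left side is

$$G_t-(1-a_t)\gamma_t\;\geq\; G_t-(1-a_t)(1-\alpha)G_t\;=\;z(a_t)G_t,$$

as claimed. Because $z$ is nondecreasing and $\rho_t\geq0$, it follows that

$$r_t(a_t)\leq\int_0^{a_t}\frac{\rho_t(u)}{z(u)}\,du.$$

For fixed $u$, the set $\{t:u\leq a_t\}$ is a selection. The sum of $\rho_t(u)$ over its members up to $T$ is the regret of $\mathcal A$ on that selection, and so is at most $R_T$. Therefore

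$$Reg_T\leq\int_0^1\frac1{z(u)}\sum_{t\leq T:\;u\leq a_t}\rho_t(u)\,du\leq R_T\int_0^1\frac{du}{z(u)}=\psi(\alpha)R_T. \qquad\square$$

## 3.3 The Factor Is Exact

**Theorem 3.3.1.** *For every $\alpha\in(0,1)$ and $\delta>0$, there is a problem with two independent options, identical agents, no signals, no bonus and $s=\alpha G$, with the following property. Some algorithm has regret $R>0$ at every horizon, while for all sufficiently large $T$ every IC policy has $Reg_T\geq(\psi(\alpha)-\delta)R$.*

*Proof.* Use the example of Section 3.1, with $\eta$ chosen so that $2\eta/(1+\eta)=\alpha$. Write $\Delta_t=F_t-F_{t-1}$, and let $z$ be as above. Since $\gamma=(1-\alpha)G$, the two inequalities of the example read

$$r_t\geq R\Delta_t+G(1-z(F_t)),\qquad R\Delta_t\leq Gz(F_t).$$

The second gives $G\geq R\Delta_t/z(F_t)$. Substituting this in the first gives $r_t\geq R\Delta_t/z(F_t)$.

The second also gives $\Delta_t\leq G/R$, so $z(F_t)\leq z(u)+G/R$ for all $u\in[F_{t-1},F_t]$. Summing over agents,

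$$Reg_T\geq R\int_0^{F_T}\frac{du}{z(u)+G/R}.$$

As $p\to0$ we have $G/R\to0$. So fix $p$ small enough that the integral over $[0,1-p]$ is at least $\psi(\alpha)-\delta$. If $F_T\geq1-p$, the result follows. Otherwise each of the first $T$ agents has regret at least $\gamma p$, and $T\gamma p\geq\psi(\alpha)R$ for large $T$. □

When there are two options and no bonus, commitment makes no difference [Green, 2014, Appendix A]. To see that this survives correlation and noise, suppose option 1 has the higher mean for agent $t$, and let $rec_j$ be the event that she is recommended option $j$. Then

$$E\big((\mathcal O_{t,1}-\mathcal O_{t,2})1_{rec_1}\big)=E(\mathcal O_{t,1}-\mathcal O_{t,2})+E\big((\mathcal O_{t,2}-\mathcal O_{t,1})1_{rec_2}\big).$$

The ex-ante condition says exactly that the last term is nonnegative, and the left side is then nonnegative too. So both recommendations are followed once heard. It follows that, for two options, $\psi(\alpha)$ is also the exact worst-case price in the model without commitment.

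## 3.4 Exploring All Options

Theorem 3.2.1 also bounds the number of agents needed to explore every option, which is the objective of Green's Chapter 4. Suppose that agents are identical, there is no bonus or initial data, and one trial reveals the value $\mathcal O_j$. The values may be correlated. Let their means satisfy $\mu_1>\mu_j$ for $j\neq1$, and define

$$G=E(\mathcal O^*)-\mu_1,\qquad s=E\Big(\max_jE(\mathcal O_j\mid\mathcal O_1)\Big)-\mu_1,\qquad C=\sum_{j\geq2}E(\mathcal O^*-\mathcal O_j).$$

**Corollary 3.4.1.** *If $s>0$, then the least number $T^*$ of agents within which an IC policy can be certain to explore all options satisfies*

$$1+\frac CG\;\leq\;T^*\;\leq\;N+\psi(s/G)\,\frac CG.$$

*Proof.* Agent 1 must use option 1. In a policy that explores everything by agent $T^*$, agents $2,\dots,T^*$ use each other option at least once. Their expected regrets therefore sum to at least $C$, and each is at most $G$. This proves the lower bound.

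For the upper bound, treat $\mathcal O_1$ as initial data. Apply the threshold policy to the algorithm that tries options $2,\dots,N$ and then uses the best option. This algorithm has $R_T\leq C$. Every agent with $a_t<1$ has regret exactly $G$, so by Theorem 3.2.1 there are at most $\psi(s/G)C/G$ such agents. Every other agent is served by the algorithm whatever the value of $U$, and $N-1$ of them suffice. □

Since $C\geq(N-1)G$, the two bounds are within a factor $1+\psi(s/G)$ of each other. The bound in Green's Theorem 3.4.6 is inversely proportional to an initial surplus. In the example of Section 3.1 with $p$ fixed, his bound has order $1/\eta$, while this one has order $\log(1/\eta)$.

# Chapter 4

In this chapter agents have arbitrary signals, and the center need not know the prior. It knows only numbers $\varepsilon_t\in(0,1/4]$ such that $s_t\geq\varepsilon_t$ almost surely. It can always arrange this by paying a bonus of $\varepsilon_t$ and letting agents name their own fallbacks.

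## 4.1 The Menu

The center can no longer compute a threshold. Nor can it simply ask for one, since an agent would give an answer that secures the benefits of earlier exploration and avoids doing any herself. Instead, it offers her trades.

At the start, the center secretly draws a *level* $K\in\{0,1,2,\dots\}$, with $P(K=k)=m_k=2^{-k-1}$. A contract is an *exposure vector* $x=(x_0,x_1,\dots)$ with entries in $[0,1]$. An agent who holds $x$ is served by $\mathcal A$ with probability $x_K$, using a fresh coin. Otherwise she receives the fallback, and $\mathcal A$ is paused.

For agent $t$, let $L=\lceil\log_2(1/\varepsilon_t)\rceil\geq2$ and $M=L+1$. She may take the following base contract together with any subset of the add-ons.

- **Base contract.** $x_k=2^{-L}/M$ for $k<L$, $\;x_L=1/M$, and $x_k=1$ for $k>L$.
- **Trades.** For each $0\leq k<L$ and $1\leq j\leq L$, the add-on $(k,j)$ raises $x_{k+1}$ by $1/M$ and raises $x_k$ by $2^{-j}/M$.
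- **Top-up.** One further add-on raises $x_0$ by $L/M$.

Since $2^{-L}+\sum_{j=1}^L2^{-j}=1$, an agent who takes every add-on has $x_k=1$ for all $k$. In particular, every subset gives a valid contract.

Intuitively, the algorithm gets a head start at the rare levels, and soon gives good advice there. An agent then wants more exposure at level $k+1$. To get it, she must accept some exposure at the more common level $k$, where the algorithm is still exploring. In this way good advice spreads toward level 0. The center does not know which exchange rate she will accept, so it offers all of them. One logarithm in the price comes from the number of levels, and the other from the number of rates.

## 4.2 The Price of the Menu

An agent's payoff depends only on her own choice and on those of earlier agents. Best responses can therefore be defined one agent at a time. I allow each agent to break ties in any way that depends on her signal and her own coins.

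Fix agent $t$ and her signal. Let $\rho_k\in[0,1]$ be the expected regret of the option that $\mathcal A$ would propose for her, conditional on her signal and on $K=k$. Write $\gamma=\gamma_t$. The level and her coin are independent of the state, so her expected regret from $x$ is

$$r(x)=\gamma+\sum_km_kx_k(\rho_k-\gamma).$$

This is affine in $x$. So an optimal contract includes every add-on that strictly lowers her regret.

**Lemma 4.2.1.** *The agent strictly prefers contracting to choosing alone, and every optimal contract $x$ satisfies*

$$r(x)\leq\sum_{k\geq0}m_kx_k\rho_k+8M\sum_{k=0}^Lx_k\rho_k.$$

*Proof.* Since $M\geq3$, the base contract has

$$\sum_km_kx_k<\frac{2^{-L}}M+\frac{2^{-L-1}}M+2^{-L-1}\leq2^{-L}\leq\varepsilon_t.$$

Its regret is therefore less than $\gamma+\varepsilon_t\leq G_t$, which proves the first claim.

For the second, write

$$r(x)=\sum_km_kx_k\rho_k+\gamma\sum_km_k(1-x_k).$$

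The last term is at most $\gamma$, so assume $\gamma>0$. If $\rho_k<\gamma/2$ for all $k\leq L$, then every add-on strictly lowers her regret. She takes them all, and the last term vanishes.

Otherwise, let $k$ be the largest index at most $L$ with $\rho_k\geq\gamma/2$. It suffices to show that $x_k\rho_k\geq\gamma/(8M)$. If $k=L$, this follows from $x_L\geq1/M$. So suppose $k<L$, in which case $\rho_{k+1}<\gamma/2$.

Let $j$ be the least integer with $2^{-j}\rho_k\leq\gamma/4$. Then $j\geq1$, and $2^{-j}\rho_k>\gamma/8$ by minimality. It remains to show that $x_k\geq2^{-j}/M$. If $j>L$, the base contract guarantees this. If $j\leq L$, the trade $(k,j)$ changes her regret by

$$\frac{m_{k+1}}M\Big((\rho_{k+1}-\gamma)+2^{1-j}(\rho_k-\gamma)\Big)<\frac{m_{k+1}}M\Big(-\frac\gamma2+\frac\gamma2\Big)=0.$$

So she takes that trade, and again $x_k\geq2^{-j}/M$. □

The lemma assumes nothing about the relation between different levels. In particular, the algorithm need not actually be better at the rarer ones.

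**Theorem 4.2.2.** *Suppose that values lie in $[0,1]$, and that $s_t\geq\varepsilon_t$ almost surely for all $t$. Then for every prior, every signal structure and every algorithm, all agents contract under the menu. For every $T$,*

$$Reg_T\leq\big(1+8(\bar L+1)^2\big)R_T,\qquad\text{where }\bar L=\max_{t\leq T}\lceil\log_2(1/\varepsilon_t)\rceil.$$

*Proof.* Write $x_{t,k}$ and $\rho_{t,k}$ for the quantities belonging to agent $t$. Implement her coin with an independent uniform variable $V_t$, and let $I_k=\{t:V_t\leq x_{t,k}\}$.

Each agent's contract depends only on her signal and her own coins, so $I_k$ is a selection. Given $K=k$, the algorithm serves exactly $I_k$. Since $V_t$ is independent of the algorithm's proposal for agent $t$, the expected regret of $\mathcal A$ on this selection is

$$\sum_{t\leq T}E(x_{t,k}\rho_{t,k})\leq R_T.$$

Now take expectations in Lemma 4.2.1 and sum over $t\leq T$. The first term contributes at most $\sum_km_kR_T=R_T$. The second contributes at most $8(\bar L+1)R_T$ for each of the levels $0,\dots,\bar L$. □

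With a constant seed $\varepsilon$, the price is $O(\log^2(1/\varepsilon))$. A center with no data at all can instead pay bonuses $\varepsilon_t=B/(t(t+1))$ for some $0<B\leq1/2$. It then spends $B$ in total and has price $O(\log^2(T/B))$.

The menu also tolerates some leakage of the history. Let $R_T^+$ be defined like $R_T$, except that whether an agent is selected may also depend on everything that happened before she arrived. For identical agents the two benchmarks coincide, and a regret bound that holds against adaptively chosen contexts applies to $R_T^+$.

**Corollary 4.2.3.** *In the setting of Theorem 4.2.2, suppose that each agent is independently* informed *with probability at most $1-q$, where $q>0$. An informed agent privately learns anything about the past, possibly including $K$, and may decline to contract. Then $Reg_T\leq(1+8(\bar L+1)^2)R_T^+/q$.*

*Proof.* Lemma 4.2.1 still applies to an uninformed agent. Let $x_{t,k}$ and $\rho_{t,k}$ refer to agent $t$ when she is uninformed. When informed, she could imitate this behavior, so her expected regret is no larger. If she gives up the bonus, she does so only for a greater gain in value.

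Given $K=k$, agent $t$ contributes at least $qE(x_{t,k}\rho_{t,k})$ to the regret of $\mathcal A$. So $\sum_{t\leq T}E(x_{t,k}\rho_{t,k})\leq R_T^+/q$, and the proof finishes as before. □

## 4.3 Both Logarithms Are Necessary

For the lower bound I allow any mechanism. The center knows the prior, may exchange any messages with the agents, and sees feedback even from agents who decline. It may also pay each agent any amount up to $\varepsilon$. It cannot charge agents or prevent them from choosing alone.

The idea is that the center is a monopolist, selling good advice and being paid in exploration. When stakes are private, it can collect only a logarithmically small share of what the advice is worth, and so it has less to reinvest.

**Theorem 4.3.1.** *There is a constant $c>0$ such that, for all sufficiently small $\varepsilon$, there is a problem with two options and independent private signals in which:*

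1. *$s_t\geq\varepsilon$ for all $t$, without any bonus;*
2. *some algorithm has $R_T\leq1/4$ for all $T$; and*
3. *every mechanism has $Reg_T\geq c\log^2(1/\varepsilon)$ for all $T\geq1/\varepsilon$.*

*Proof.* Let $\eta=4\varepsilon$, $n=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$ and $h=2^{-n-1}$, so that $\sqrt\varepsilon/2\leq h<\sqrt\varepsilon$. Take $\varepsilon$ small enough that $\eta\leq1/4$ and $h\leq1/64$.

*The problem.* Option 1 has the same value for all agents, namely $0$ with probability $\eta$ and $1/2$ otherwise. This value is the center's initial data. Independently, option 2 is *good* or *bad* with equal probability, and its feedback reveals only which.

An agent values option 2 at $0$ if it is bad, and at $1/2+g$ if it is good. Her signal is her stake $g$, drawn independently of everything else from the values $g_i=2^{i-1}h$ for $1\leq i\leq n$. Its distribution is given by $P(g\geq g_i)=2^{1-i}$. Thus $g_n=1/4$ and $E(g)=(n+1)h/2$.

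On her own, every agent does best with option 1. The fallback uses option 2 when $\mathcal O_1=0$, which gives a seed of at least $\eta/4=\varepsilon$. Consider the algorithm that uses option 2 when $\mathcal O_1=0$, and otherwise tries it once and keeps it if it is good. This has regret at most $1/4$ on every selection.

*What one agent can be made to do.* Fix a mechanism, best responses, and an agent $t$. When her stake is $g_i$, define

- $X_i$, the probability that she uses option 2 and it is good;
- $Y_i$, the probability that she uses option 2, it is bad, and $\mathcal O_1=1/2$.

Her expected gain over always using option 1 is

$$w_i=g_iX_i-Y_i/2+b_i.$$

Here $b_i$ is her expected payment, plus half the probability that she uses a good option 2 while $\mathcal O_1=0$. So $0\leq b_i\leq2\varepsilon$.

She can always use option 1, so $w_i\geq0$. Her stake is independent of everything else, so with stake $g_{i+1}$ she can imitate her strategy for stake $g_i$. This gives

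$$w_{i+1}\geq w_i+(g_{i+1}-g_i)X_i=w_i+g_iX_i.$$

For $i<n$ we have $P(g>g_i)=P(g=g_i)$. Averaging over her stake,

$$E(w)=w_1+\sum_{i<n}P(g>g_i)(w_{i+1}-w_i)\geq\sum_{i<n}P(g=g_i)\,g_iX_i.$$

Subtracting this from $E(gX)$ leaves only the top stake:

$$E(Y/2-b)=E(gX)-E(w)\leq P(g=g_n)\,g_nX_n=hX_n. \qquad\text{(revenue bound)}$$

*How fast exploration can grow.* Let $F_t$ be the probability that $\mathcal O_1=1/2$ and one of the first $t$ agents uses option 2. Let $\kappa_i$ be the probability, when agent $t$ has stake $g_i$, that $\mathcal O_1=1/2$ and she is the first to use it. A first use is independent of whether the option is good. Hence

$$Y_i\geq\kappa_i/2,\qquad X_i\leq\eta+F_{t-1}+\kappa_i/2\leq4\varepsilon+F_{t-1}+Y_i.$$

From $w_n\geq0$ and $g_n=1/4$ we get $Y_n\leq X_n/2+4\varepsilon$. Together these give $X_n\leq2F_{t-1}+16\varepsilon$. By the revenue bound,

$$F_t-F_{t-1}=E(\kappa)\leq2E(Y)\leq4hX_n+8\varepsilon\leq8hF_{t-1}+16\varepsilon.$$

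Since $\varepsilon\leq4h^2$, this implies $F_t+8h\leq(1+8h)(F_{t-1}+8h)$. As $F_0=0$, it follows that $F_t\leq8he^{8ht}$. So $F_t\leq1/4$ for all $t\leq\tau$, where

$$\tau=\left\lfloor\frac1{8h}\ln\frac1{32h}\right\rfloor.$$

*The regret.* Let $t\leq\tau$. With probability $1-\eta-F_{t-1}\geq1/2$, we have $\mathcal O_1=1/2$ and option 2 is still unused when agent $t$ arrives. This event is independent of her stake. On this event her expected regret is $g/2$ from option 1, and $1/4\geq g/2$ from option 2. So her expected regret is at least $E(g)/4=(n+1)h/8$.

For small $\varepsilon$ we have $\tau\leq1/\varepsilon$. Therefore, for all $T\geq1/\varepsilon$,

$$Reg_T\geq\frac{\tau(n+1)h}8=\Omega\big(n\log(1/h)\big)=\Omega\big(\log^2(1/\varepsilon)\big). \qquad\square$$

# Chapter 5

In this chapter I show that two features of the mechanisms above cannot be removed. In both examples, agents are identical and have no signals, and feedback is the value of the option used.

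## 5.1 Agents Must Commit

Green suggests that a recommender could benefit from exploring a key option that is informative about many others. Under commitment it can do so even if no agent would ever want that option. Without commitment it cannot.

Say that a policy is *$\varepsilon$-ex-interim IC* if no agent can gain more than $\varepsilon$ in expectation by sometimes choosing a different option after hearing her recommendation.

**Theorem 5.1.1.** *For each $0<\varepsilon\leq1/16$, let $T_0=\lfloor1/(16\varepsilon)\rfloor$. There is a problem in which some algorithm has $R_T\leq1$ for all $T$, but every $\varepsilon$-ex-interim IC policy has $Reg_T\geq T_0/4$ for all $T\geq T_0$.*

*Proof.* Let $n=4T_0$, and let $\theta$ be uniform on $[n]$. There is a default option with value $1/2$, a key option with value $\theta/(4n)$, and $n$ candidates. Candidate $\theta$ has value $1$ and the other candidates have value $0$. Using the key once and then candidate $\theta$ has regret at most $1$.

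An agent gains at least $1/4$ by switching from the key to the default. So each agent is recommended the key with probability at most $4\varepsilon$. The key is therefore used within the first $T_0$ agents with probability at most $1/4$.

Now fix the policy's coins. Until it uses the key or finds candidate $\theta$, it tries candidates in a fixed order. So with probability at most $T_0/n=1/4$, it finds candidate $\theta$ within $T_0$ agents before using the key.

With probability at least $1/2$ neither event occurs, and then each of the first $T_0$ agents has regret at least $1/2$. □

In the same problem, suppose that agents commit and the same slack $\varepsilon$ is given to them as a bonus. Then $s=\varepsilon$ and $G=1/2+\varepsilon$, so Theorem 3.2.1 gives regret $O(\log(1/\varepsilon))$.

## 5.2 A Prior-Free Center Must Offer a Choice

One might hope to replace the menu with a single contract that is acceptable under every prior. Such a policy learns nothing from the agents' decisions, and so it must explore as if the most pessimistic prior were the true one.

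**Theorem 5.2.1.** *Let there be two options and a bonus of $\varepsilon\leq1/4$. Suppose that a policy takes no input from agents other than feedback, and is IC under every prior. Then for some prior it has $Reg_T\geq\lfloor1/(4\varepsilon)\rfloor/16$ for all $T\geq1/(4\varepsilon)$, although some algorithm has $R_T\leq1/2$ for all $T$.*

*Proof.* Let option 1 have value $1/2$. Under the prior in which option 2 surely has value $0$, the IC condition says that each agent uses option 2 with probability at most $2\varepsilon$.

The time at which option 2 is first used has the same distribution under every prior for option 2. Consider the prior in which its value is $1$ with probability $1/4$, and $0$ otherwise. For $t\leq1/(4\varepsilon)$, option 2 is unused through agent $t$ with probability at least $1/2$. On that event her expected regret is $1/8$. Summing over these agents gives the bound. Trying option 2 once and keeping the better option has regret at most $1/2$. □

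# Chapter 6

## 6.1 Future Work

The lower bounds in Chapters 3 and 4 are worst-case statements. On a particular problem a better mechanism may exist, and I have not characterized the best one. The constant in Theorem 4.2.2 is also not sharp. It would be interesting to know whether private information has an exact price, as the public case does.

The menu frees the center from knowing the prior, but the agents must still know it and reason correctly about the algorithm. I have also assumed that contexts and feedback are reported honestly. Allowing agents to misreport their tastes would call for combining the menu with a truthful learning algorithm.

Finally, every agent here acts once. A returning subscriber would gradually learn the secret level from her own boxes, and could then choose her trades accordingly. Corollary 4.2.3 covers a population in which a fixed share of agents remains uninformed. Whether a polylogarithmic price is possible when every agent returns is open.
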